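# Self-Enforcing Agreements over the Gaussian Interference Channel: Equilibrium Structure and an Exact Two-User Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks which agreements between selfish users of a Gaussian interference channel survive when nobody enforces them and each user may deviate to an arbitrary code. Such agreements form the Nash equilibrium region of Berry and Tse, who characterized it for two users to within one bit. We prove an exact threshold for every two-user channel with cross power gains $a,b$ and powers $P_1,P_2$. The rate pair obtained by treating interference as noise is the only equilibrium rate pair if and only if $a(1+bP_1)\le1$ and $b(1+aP_2)\le 1$.

The proof rests on a structure theorem for $K$ users. It assumes a dominance condition, which holds for all weak two-user channels and for all networks whose uncoordinated signal-to-interference-plus-noise ratios (SINRs) are at least 0 dB. Under this condition, codes form an equilibrium exactly when every received signal has asymptotically maximal entropy, and we locate the $K$-user threshold to within a factor $1+1/\mathrm{SINR}_{\min}$. Finally, we study bargaining over self-enforcing agreements. For symmetric two-user channels with $\mathrm{INR}=\mathrm{SNR}^{\alpha}$ and $1/2<\alpha<2/3$, the Nash bargaining solution is found to within a gap that vanishes at high SNR.

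## I. Introduction

Selfish users of an interference channel (IC) can often improve on uncoordinated transmission by agreeing on their codebooks. Leshem and Zehavi [1] studied bargaining over frequency division. Liu and Erkip [2] let two users bargain over the simple Han–Kobayashi scheme of [3]. They identified when both users gain, and computed the Nash bargaining solution (NBS) and the outcome of an alternating-offer bargaining game (AOBG). They also pointed out that cooperative bargaining presumes commitment to the agreement. Without an authority, a user may accept a codebook and then transmit with another one. An agreement is credible only if no such deviation pays.

Berry and Tse [4] formalized this requirement as a Nash equilibrium over arbitrary codes. They found the equilibrium region of the two-user linear deterministic IC, where an efficient equilibrium always exists, and approximated that of the Gaussian IC to within one bit. Feedback is treated, also approximately, in [5]. Uniqueness results such as those in [6] restrict the users to Gaussian codebooks and single-user decoding.

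With arbitrary codes, the equilibrium rates are unique whenever treating interference as noise is Pareto optimal. This covers the noisy interference regime [7] and its recent extensions [8], [9]. Beyond such regimes, the capacity region is unknown in general, and Gaussian Han–Kobayashi coding can be suboptimal [10].

In this paper, we obtain exact results without computing the capacity region.

- Under a dominance condition, equilibrium forces every output of a $K$-user channel to have maximal entropy (Theorem 1). Berry and Tse built equilibria by adding random bits until the receivers are saturated. We show that saturation is unavoidable. The proof uses a deviation in which one user transmits a simulation of the interference heard by the others.
- Under the same condition, the existence of a nontrivial agreement reduces exactly to a question about single-user codes (Theorem 2). This gives a threshold that is exact when each receiver hears at most one interferer, and within a factor $1+1/\mathrm{SINR}_{\min}$ otherwise.
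- For two users, the threshold is exact for all gains and powers (Theorem 3). It shows that some Gaussian channels have no efficient equilibrium.
- In explicit two-user regimes, we determine either the whole equilibrium region or each user's largest equilibrium rate (Theorem 4). We do not determine the entire frontier when both users gain.

Section II gives the model and the tools. Section III proves the structure theorem, and Section IV derives the thresholds. Section V treats bargaining, and Section VI concludes. The following notation is used throughout.

- Logarithms are natural, and $C(x)=\frac12\log(1+x)$.
- $N(t)$ is a Gaussian vector with mean zero and covariance $tI$, independent of everything else.
- $h$ is differential entropy, $D$ is relative entropy, and $\mathcal W_2$ is the quadratic Wasserstein distance.

## II. System Model and Preliminaries

### A. Channel Model

The real $K$-user Gaussian IC in standard form is

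$$Y_i=X_i+W_i,\qquad W_i=\sum_{j\ne i}h_{ij}X_j+Z_i .$$

The noise $Z_i$ is white Gaussian with unit variance, and user $i$ has average power at most $P_i>0$. Put $h_{ii}=0$, $a_{ij}=h_{ij}^2$, and

$$\sigma_i^2=1+\sum_j a_{ij}P_j,\qquad V_i=P_i+\sigma_i^2,\qquad \mathrm{SINR}_i=P_i/\sigma_i^2 .$$

As in [2], the disagreement point $\mathbf R^0$ has entries $R_i^0=C(\mathrm{SINR}_i)$.

We call the channel *dominant* if, for every $i$,

$$\sum_j a_{ij}(\sigma_j^2-1)\le P_i\qquad\text{and}\qquad \sum_j a_{ij}\sigma_j^2<1+P_i. \tag{1}$$

The second set of inequalities is equivalent to

$$\kappa:=\max_i \frac1{V_i}\sum_j a_{ij}V_j<1 .$$

If all SINRs are at least one, then $\sum_j a_{ij}\sigma_j^2\le\sum_j a_{ij}P_j<P_i$, so the channel is dominant.

For two users, write $h_{12}=\sqrt a$, $h_{21}=\sqrt b$, and

$$\gamma_1=a\sigma_2^2=a(1+bP_1),\qquad \gamma_2=b\sigma_1^2=b(1+aP_2).$$

Here the first condition in (1) reads $ab\le1$, and $\kappa<1$ already implies $ab<1$. Dominance therefore means $\gamma_i<1+P_i$ for $i=1,2$. Every weak channel ($a,b<1$) is dominant.

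### B. The Coding Game

We use the game of [4]. A strategy consists of a block length, a number of message bits and an encoder. The encoder may use randomness shared with its own receiver only. It is applied independently in each block, and power is averaged over messages and randomness. A user's payoff is its rate if its average bit error probability is at most $\epsilon$ in every block, and zero otherwise.

A vector $\mathbf R$ belongs to the *equilibrium region* $\mathcal C_{\rm NE}$ if the following holds for every $\eta>0$ and all sufficiently small $\epsilon$. There are strategies that meet the error constraints, have rates within $\eta$ of $\mathbf R$, and leave no user a unilateral deviation that gains more than $\eta$. This set is closed.

A *profile* is a tuple of independent zero-mean vectors $X_i\in\mathbb R^n$ with $E\|X_i\|^2\le nP_i$. Its *regret* is

$$\max_i\ \frac1n\Big[\sup_{X_i'}I(X_i';X_i'+W_i)-I(X_i;Y_i)\Big],$$

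where $X_i'$ is independent of $W_i$ and obeys the power constraint. We work with sequences of profiles, in which $n$ may vary, and suppress the sequence index.

### C. Saturation

Each vector $S$ below has a *nominal power* $v$, with $E\|S\|^2\le nv$. It is $P_j$ for $X_j$ and $t$ for $N(t)$. Under scaling and independent sums, nominal powers combine as variances do. Define the *deficit*

$$\delta(S)=\tfrac12\log(2\pi e v)-h(S)/n\ \ge0 .$$

The deficit is invariant under nonzero scaling. We call $S$ *saturated* if $\delta(S)\to0$ along the sequence. Since $I(X_i;Y_i)=h(Y_i)-h(W_i)$,

$$I(X_i;Y_i)/n=R_i^0+\delta(W_i)-\delta(Y_i). \tag{2}$$

**Lemma 1.**

(a) If $\mathbf R\in\mathcal C_{\rm NE}$, some sequence of profiles has vanishing regret and $I(X_i;Y_i)/n\to R_i$ for all $i$.

(b) If a sequence of profiles has all outputs saturated and $I(X_i;Y_i)/n\to R_i$ for all $i$, then $\mathbf R\in\mathcal C_{\rm NE}$.

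*Proof:* See Appendix A. ∎

In particular, white Gaussian inputs show that $\mathbf R^0\in\mathcal C_{\rm NE}$.

**Lemma 2.**

(a) For finitely many independent zero-mean $S_k$ with nominal powers $v_k$,
$$\Big(\sum_k v_k\Big)\,\delta\Big(\sum_k S_k\Big)\le\sum_k v_k\,\delta(S_k).$$
Hence sums of independent saturated vectors are saturated.

(b) *(Substitution.)* Let $S$ be saturated with nominal power $v$, and let it contain an independent white Gaussian summand of fixed positive variance. If $X$ is independent of $S$ and has fixed nominal power, then
$$\delta(X+S)-\delta(X+N(v))\to0 .$$

(c) For $0<t<t'$, we have $0\le h(X+N(t'))-h(X+N(t))\le\frac n2\log(t'/t)$.

*Proof:* The entropy power inequality gives $(\sum v_k)e^{-2\delta(\sum S_k)}\ge\sum v_ke^{-2\delta(S_k)}$, and Jensen's inequality gives (a).

Part (b) is the method of Polyanskiy and Wu. Their Propositions 1 and 2 in [11] imply the following. If each of $U,U'$ is the sum of $N(t_0)$ and a vector with second moment at most $cn$, then
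$$|h(U)-h(U')|\le c'\sqrt n\,\mathcal W_2(U,U'),$$
where $c'$ depends only on $c$ and $t_0>0$. Talagrand's inequality [12] gives
$$\mathcal W_2^2(S,N(v))\le2v\,D(S\|N(v))\le 2vn\,\delta(S).$$
Adding $X$ to both vectors does not increase the distance, so (b) follows.

In (c), adding noise increases entropy, and the upper bound is the data processing inequality for $I(X;X+N(t))$. ∎

Our constructions use lattice Gaussian inputs, as in [13]. They are placed on a common lattice so that they align, as in [14].

**Lemma 3.** Fix $t>0$ and finitely many pairs $p_j,x_j>0$. Let $p=\sum_jp_j$ and $\nu=\min_j p_jx_j/(p_j+x_j)$. There is a sequence of independent zero-mean vectors $L_j$ with nominal powers $p_j$ such that every $L_j+N(x_j)$ is saturated and

$$\liminf\ \delta\Big(\sum_jL_j+N(t)\Big)\ge\frac12\log\frac{\nu(p+t)}{pt}. \tag{3}$$

For a single pair $(p,x)$ with $t\le x$,

$$I(L;L+N(t'))/n\to C(p/x)\quad\text{for all }t'\in[t,x]. \tag{4}$$

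*Proof:* See Appendix B. ∎

## III. The Structure of Self-Enforcing Agreements

**Theorem 1.** On a dominant channel, every profile with regret $\eta$ satisfies

$$\eta\le\max_i\delta(Y_i)\le\frac{\eta}{1-\kappa}.$$

Consequently, $\mathbf R\in\mathcal C_{\rm NE}$ if and only if some sequence of profiles has all outputs saturated and $\delta(W_i)\to R_i-R_i^0$ for all $i$. The set $\mathcal C_{\rm NE}$ is compact and convex, and each of its points is at least $\mathbf R^0$.

*Proof:* A deviation by user $i$ leaves $h(W_i)$ unchanged and cannot raise $h(Y_i)/n$ above $\frac12\log(2\pi eV_i)$. This gives the first inequality.

For the second, fix $i$. For each $j\ne i$, let $\tilde S_j$ be a copy of $W_j-Z_j$. User $i$ generates these copies privately, independently of each other and of all actual inputs. It transmits

$$X_i'=\sum_jh_{ij}\tilde S_j+N\Big(P_i-\sum_ja_{ij}(\sigma_j^2-1)\Big),$$

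which is admissible by the first condition in (1). Its output becomes

$$Y_i'=\sum_jh_{ij}(X_j+\tilde S_j)+N\Big(1+P_i-\sum_ja_{ij}(\sigma_j^2-1)\Big).$$

By the second condition in (1), the last variance exceeds $\sum_ja_{ij}$. We may therefore move an independent unit-variance noise into each term $X_j+\tilde S_j$. In distribution,

$$Y_i'=\sum_jh_{ij}\tilde Y_j+N\Big(V_i-\sum_ja_{ij}V_j\Big),$$

where the $\tilde Y_j$ are *independent* and $\tilde Y_j$ has the law of $Y_j$. Lemma 2(a) gives

$$\delta(Y_i')\le\sum_j\frac{a_{ij}V_j}{V_i}\,\delta(Y_j)\le\kappa\max_j\delta(Y_j).$$

The deviation gains $\delta(Y_i)-\delta(Y_i')$, which is at most $\eta$. Choosing $i$ with the largest deficit proves the second inequality.

The description of $\mathcal C_{\rm NE}$ now follows from Lemma 1 and (2). The set is bounded because $0\le\delta(W_i)\le\frac12\log\sigma_i^2$. It is convex because concatenating independent profiles averages their deficits. ∎

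For two users, dominance is sharp except possibly at its boundary. Suppose $\gamma_1>1+P_1$. Take $X_1$ white Gaussian, and take $X_2$ from Lemma 3 with $(p,x,t)=(P_2,\sigma_2^2,1/a)$. Then $Y_2$ is saturated, and (4) gives $I(X_1;Y_1)/n\to C(P_1)$. The regret vanishes, yet
$$\delta(Y_1)\to C\Big(\frac{aP_2}{1+P_1}\Big)-R_2^0>0 .$$

Theorem 1 concerns the outputs. We next show that a finite amount of noise also saturates each input. The proof groups one long sum in two ways, in the manner of the Eilenberg–Mazur swindle.

**Proposition 1.** On a dominant channel, suppose all outputs are saturated. Then $X_j+N(v_j-P_j)$ is saturated for every $j$, where $v_j=V_j/(1-\kappa)$.

*Proof:* Consider the walks $w=(j_0,\dots,j_\ell)$ with $j_0=j$, and put $c_w=\prod_{r=1}^{\ell}h_{j_{r-1}j_r}$. Attach to each walk a copy $X^w$ of $X_{j_\ell}$ and a unit-variance white Gaussian vector $Z^w$, all independent. Summing over walks of length $\ell$, define

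$$F_\ell=\sum_wc_wX^w,\qquad G_\ell=\sum_wc_wZ^w .$$

By induction, $F_\ell+G_\ell$ has nominal power at most $\kappa^\ell V_j$. Moreover,

$$B_\ell:=F_\ell+F_{\ell+1}+G_\ell=\sum_wc_w\Big(X^w+\sum_kh_{j_\ell k}X^{(w,k)}+Z^w\Big)$$

is a linear combination of independent copies of outputs. It is therefore saturated or zero.

Fix $m\ge1$. Let $T$ be $\sum_{\ell=0}^{2m}(F_\ell+G_\ell)$ plus enough white Gaussian noise to make its nominal power $v_j$. Up to independent white Gaussian summands,

$$T-F_{2m}=B_0+B_2+\dots+B_{2m-2},\qquad T-F_0=B_1+B_3+\dots+B_{2m-1}.$$

Both vectors are saturated by Lemma 2(a). Since $h(T)\ge h(T-F_{2m})$, the first gives

$$\limsup\delta(T)\le-\tfrac12\log(1-\kappa^{2m}).$$

The second contains $G_0$ and is independent of $F_0$, which has the law of $X_j$. Substitution gives $\delta(T)-\delta(X_j+N(v_j-P_j))\to0$. Now let $m\to\infty$. ∎

For a sequence of profiles, define

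$$\tau_i=\inf\{\tau\ge0:\ W_i+N(\tau)\text{ is saturated}\}.$$

By Lemma 2(a) and (c), $W_i+N(\tau)$ is saturated for every $\tau\ge\tau_i$. If each input is saturated by a finite amount of noise, Lemma 2(a) shows that every $\tau_i$ is finite.

## IV. Incentives to Coordinate

### A. The K-User Gaussian IC

Call a sequence of profiles *single-user optimal* if $X_j+N(\sigma_j^2)$ is saturated for every $j$. Each input then approaches the capacity of the Gaussian channel that its user sees at the disagreement point. This property constrains each input separately.

Define

$$\Gamma=\max_i\ \max_{\emptyset\ne T\subseteq\{j:\,a_{ij}>0\}}\ \frac{\min_{j\in T}a_{ij}\sigma_j^2}{1+\sum_{k\notin T}a_{ik}P_k},$$

with $\Gamma=0$ if there is no interference.

**Theorem 2.** On a dominant channel, $\mathcal C_{\rm NE}\ne\{\mathbf R^0\}$ if and only if some single-user optimal sequence leaves some $W_i$ unsaturated. Moreover:

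1. If $\Gamma\le1$, then $\mathcal C_{\rm NE}=\{\mathbf R^0\}$.
2. If $\Gamma\ge1+1/\min_j\mathrm{SINR}_j$, then $\mathcal C_{\rm NE}\ne\{\mathbf R^0\}$.
3. If each receiver hears at most one interferer, then $\mathcal C_{\rm NE}=\{\mathbf R^0\}$ if and only if $\Gamma\le1$.

*Proof:* By Theorem 1 and passage to a subsequence, $\mathcal C_{\rm NE}\ne\{\mathbf R^0\}$ exactly when some sequence has all outputs saturated and some $W_i$ unsaturated.

Take a sequence with some $W_i$ unsaturated. Assume that it *either* has saturated outputs *or* is single-user optimal. We construct a sequence that has both properties and still leaves some $W_i$ unsaturated.

In either case all $\tau_i$ are finite, using Proposition 1 in the first case. Hence $\theta^*=\max_i\tau_i/\sigma_i^2$ lies in $(0,\infty)$. Set

$$\theta=\theta^*\max_i\frac{\sigma_i^2}{V_i}<\theta^*,\qquad X_j^\theta=\frac{X_j+N(\theta P_j)}{\sqrt{1+\theta}} .$$

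After multiplication by $\sqrt{1+\theta}$, the vectors $W_i^\theta$, $Y_i^\theta$ and $X_i^\theta+N(\sigma_i^2)$ have the respective laws of

$$W_i+N(\theta\sigma_i^2),\qquad X_i+W_i+N(\theta V_i),\qquad X_i+N(\sigma_i^2+\theta V_i).$$

The first is unsaturated for some $i$, because $\theta<\theta^*$. On the other hand, $\theta V_i\ge\tau_i$ for every $i$, so $W_i+N(\theta V_i)$ is saturated. By substitution, the second vector is saturated if and only if the third is. Our assumption and Lemma 2(a) saturate one of them, and hence both. This proves the equivalence.

For part 1, take a single-user optimal sequence and fix $i$. Starting from $Z_i$, add the interferers one at a time. Let $T$ be the set not yet added, and suppose the current sum is saturated. Its nominal power is $t=1+\sum_{k\notin T}a_{ik}P_k$. Since $\Gamma\le1$, some $j\in T$ has $a_{ij}\sigma_j^2\le t$, so $h_{ij}X_j+N(t)$ is saturated. By substitution, the sum stays saturated when $h_{ij}X_j$ is added. Thus every $W_i$ is saturated.

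For parts 2 and 3, let $(i,T)$ attain $\Gamma$, with denominator $t$. Apply Lemma 3 with $p_j=a_{ij}P_j$ and $x_j=a_{ij}\sigma_j^2$ for $j\in T$. Put $X_j=L_j/h_{ij}$ for $j\in T$, and give the other users white Gaussian inputs. This sequence is single-user optimal, and $W_i=\sum_{j\in T}L_j+N(t)$.

By (3), $W_i$ is unsaturated if $\nu>pt/(p+t)$. Under the hypothesis of part 2,

$$\nu=\min_{j\in T}\frac{a_{ij}\sigma_j^2}{1+1/\mathrm{SINR}_j}\ge t>\frac{pt}{p+t}.$$

If $T=\{j\}$, the inequality $\nu>pt/(p+t)$ is equivalent to $x_j>t$, that is, to $\Gamma>1$. Together with part 1, this proves part 3. ∎

Write $\mathrm{SNR}_j=P_j$ and $\mathrm{INR}_{ij}=a_{ij}P_j$. A simple sufficient condition for $\Gamma\le1$ is

$$\mathrm{INR}_{ij}\Big(1+\sum_k\mathrm{INR}_{jk}\Big)\le\mathrm{SNR}_j\quad\text{for all }i\ne j .$$

This is a finite-SNR counterpart of the condition of [15], under which power control and treating interference as noise are optimal in generalized degrees of freedom.

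### B. The Two-User Gaussian IC

With two users, no dominance assumption is needed.

**Theorem 3.** For all $a,b\ge0$ and $P_1,P_2>0$,

$$\mathcal C_{\rm NE}=\{\mathbf R^0\}\quad\Longleftrightarrow\quad a(1+bP_1)\le1\ \text{ and }\ b(1+aP_2)\le1 .$$

*Proof:* If $\gamma_1,\gamma_2\le1$, the channel is dominant and $\Gamma=\max(\gamma_1,\gamma_2)\le1$, so Theorem 2 applies.

Suppose instead that $\gamma_1>1$; the other case is symmetric. Let $x=\min(\gamma_1,1+P_1)/a$, so that $x>1/a$. Take $X_1$ white Gaussian, and take $X_2$ from Lemma 3 with $(p,x,t)=(P_2,x,1/a)$. Both
$$Y_2=X_2+N(\sigma_2^2)\qquad\text{and}\qquad Y_1=\sqrt a\,\big(X_2+N((1+P_1)/a)\big)$$
are saturated. By (2), (4) and Lemma 1(b),

$$\big(R_1^0+C(aP_2)-C(P_2/x),\ R_2^0\big)\in\mathcal C_{\rm NE}. \tag{5}$$

Its first entry exceeds $R_1^0$. ∎

**Corollary 1.** If $a=b$, $P_1=P_2=P$ and $\frac12<a(1+aP)\le1$, no equilibrium rate pair is Pareto optimal in the capacity region.

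*Proof:* The only equilibrium rate pair is $\mathbf R^0$. Time division gives each user $\frac12C(2P)$. This exceeds $R_i^0$ exactly when $1+2P>(1+P/(1+aP))^2$, which simplifies to $a(1+aP)>\frac12$. ∎

In this range both users would gain from an agreement, but no choice of codes makes such an agreement self-enforcing.

## V. Bargaining over Self-Enforcing Agreements

### A. The Bargaining Problem

We now consider the two-user bargaining problem $(\mathcal C_{\rm NE},\mathbf R^0)$, with the terminology of [2]. It is *essential* if some feasible point improves strictly on $\mathbf R^0$ for both users. It is *regular* if, in addition, whenever one user receives more than its disagreement rate, another individually rational point gives that user strictly less and the other strictly more. For a regular problem, the AOBG with breakdown probabilities in $(0,1)$ has a unique subgame perfect equilibrium, and agreement is reached in the first round [2, Theorem 2].

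Define

$$U_1=C(P_1+aP_2)-R_2^0,\qquad e_1=C\big(a(\gamma_2-1)\big)-C\big((\gamma_2-1)/\sigma_2^2\big),$$

where $e_1$ is used only when $\gamma_2>1$. Define $U_2$ and $e_2$ by exchanging the users.

**Theorem 4.** On a dominant two-user channel, the following statements hold, as do those obtained by exchanging the users.

1. If $\gamma_1>1$ and $\gamma_2+b(\gamma_1-1)\le1$, then $\mathcal C_{\rm NE}=[R_1^0,U_1]\times\{R_2^0\}$.
2. If $\gamma_1,\gamma_2>1$, the problem is essential, and $\mathcal C_{\rm NE}$ contains the convex hull of
$$\mathbf R^0,\quad (U_1,R_2^0),\quad (R_1^0,U_2),\quad (U_1-e_1,\,U_2-e_2).$$
3. Suppose $\gamma_1,\gamma_2>1$ and
$$\gamma_1>4\qquad\text{or}\qquad \gamma_2-1+b(\gamma_1-1)<(1-ab)\,\sigma_2^2\,(\gamma_1-1). \tag{6}$$
Then $R_1\le U_1$ on $\mathcal C_{\rm NE}$, with equality only at $(U_1,R_2^0)$. If (6) also holds with the users exchanged, the problem is regular.

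*Proof:* See Appendix C. ∎

**Corollary 2.** Let $a=b\le\frac12$ and $P_1=P_2=P$, and drop the subscripts. If $\gamma\le1$, then $\mathcal C_{\rm NE}=\{\mathbf R^0\}$. If $\gamma>1$, the problem is regular, and its NBS gives each user a rate $R^*$ with

$$U-e\le R^*<U,\qquad e\le C\big(a(\gamma-1)\big).$$

If $aP=P^\alpha$ with $\frac12<\alpha<\frac23$, then $e\to0$ and $R^*-R^0\to\infty$ as $P\to\infty$.

*Proof:* The first claim is Theorem 3. For $\gamma>1$, the second condition in (6) reduces to $(1-a)\sigma^2>1$, which holds because $\sigma^2>1/a\ge1/(1-a)$. The NBS is symmetric and Pareto optimal, so Theorem 4 gives the bounds. Finally, $a\gamma\sim P^{3\alpha-2}$ and $U-R^0=(\alpha-\frac12)\log P+o(1)$. ∎

### B. Illustration of Results

Take a symmetric channel with SNR 20 dB. The noisy interference condition of [7] gives uniqueness for $a$ up to about $0.023$. The exact threshold is $a=(\sqrt{401}-1)/200\approx0.095$. Between $a\approx0.066$ and this threshold, time division is better for both users than the only equilibrium rate pair.

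For $a=b=0.01$ and SNR 50 dB, the disagreement rate is $3.33$ bits. Corollary 2 places the self-enforcing NBS, taken over all codes, between $4.92$ and $4.99$ bits per user.

The weak example in [2] has $a=0.2$, $b=0.5$ and SNR 20 dB. There $\gamma_1=10.2$ and $\gamma_2=10.5$, so bargaining over self-enforcing agreements is regular.

## VI. Conclusions

In this paper, we studied agreements that selfish users keep voluntarily. On dominant channels these are exactly the agreements that saturate every receiver, and each user's gain equals the entropy deficit of its interference. This gave an exact threshold for the existence of a nontrivial agreement on every two-user Gaussian IC, and a nearly exact one on dominant networks with high SINRs.

Three questions remain open here. The first is the exact frontier when $\gamma_1,\gamma_2>1$. The second is whether user 2 can gain on a dominant channel with $\gamma_2\le1<\gamma_2+b(\gamma_1-1)$. The third is the exact threshold when a receiver hears several interferers, which Theorem 2 reduces to a question about sums of capacity-achieving inputs.

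## Appendix A: Proof of Lemma 1

Let $H_2$ be the binary entropy in bits, and take $\epsilon<\frac12$. Group time into superblocks whose length $n$ is a common multiple of all block lengths. Distinct superblocks are independent. If user $i$ has rate $r_i$ and meets its error constraint, Fano's inequality for bit errors gives

$$(1-H_2(\epsilon))\,r_i\le I(X_i;Y_i)/n. \tag{7}$$

Here we used that the message and the user's shared randomness affect $Y_i$ only through $X_i$.

(a) Take strategies as in the definition of $\mathcal C_{\rm NE}$, with $\epsilon\le\eta$. Across superblocks, user $i$ faces a memoryless channel with additive noise $W_i$. By the coding theorem and the equilibrium property,
$$\sup_{X_i'} I(X_i';X_i'+W_i)/n\le r_i+\eta .$$
Combine this with (7) and let $\eta\to0$. Subtracting the means of the inputs changes none of these mutual informations.

(b) Given $\eta$, choose a profile with $\delta(Y_i)\le\eta/4$ and $|I(X_i;Y_i)/n-R_i|\le\eta/4$ for all $i$. Each user draws a long random codebook whose entries are independent copies of $X_i$. The codebook is the randomness shared with its own receiver, and it is redrawn in every block.

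The transmitted signals then consist of exactly independent copies of the $X_i$. For any $\epsilon$, user $i$ can meet the error constraint at a rate $r_i$ within $\eta/4$ of $I(X_i;Y_i)/n$.

Apply (7) and the maximum entropy bound to a deviation of any block length. Its payoff is at most
$$\frac{I(X_i;Y_i)/n+\delta(Y_i)}{1-H_2(\epsilon)},$$
which is less than $r_i+\eta$ for small $\epsilon$. ∎

## Appendix B: Proof of Lemma 3

Fix $0<\nu'<\nu$. There are lattices $\Lambda\subset\mathbb R^n$ whose normalized second moments tend to $1/(2\pi e)$ as $n\to\infty$ [16]. Scale them so that a vector $U$ uniform on the Voronoi cell has $E\|U\|^2=n\nu'$. Then

$$\log\operatorname{vol}\Lambda=\tfrac n2\log(2\pi e\nu')-o(n).$$

Thus $U$ is saturated, and Talagrand's inequality gives $\mathcal W_2^2(U,N(\nu'))=o(n)$.

For $v>\nu'$, the vector $U+N(v-\nu')$ is uniform modulo $\Lambda$. Data processing and joint convexity of relative entropy give

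$$\log\operatorname{vol}\Lambda-h(N(v)\bmod\Lambda)\le D\big(N(v)\,\big\|\,U+N(v-\nu')\big)\le\frac{\mathcal W_2^2(U,N(\nu'))}{2(v-\nu')}=o(n). \tag{8}$$

Start with independent white Gaussian vectors $L_j$ of powers $p_j$. Let $Q_j=L_j\bmod\Lambda$ and $Q=(Q_j)_j$. Given $L_j+N(x_j)$, the vector $L_j$ is Gaussian with variance $p_jx_j/(p_j+x_j)>\nu'$ per coordinate. By (8),

$$I(Q;L_j+N(x_j))=I(Q_j;L_j+N(x_j))=o(n).$$

Let $L=\sum_jL_j$. The variable $Q$ determines $L\bmod\Lambda$, and reduction modulo $\Lambda$ does not increase entropy. Since $p>\nu'$, (8) also gives

$$I(Q;L+N(t))\ge h(L\bmod\Lambda)-h(L\mid L+N(t))=\frac n2\log\frac{\nu'(p+t)}{pt}-o(n).$$

The required entropy statements therefore hold conditionally on $Q$, with $\nu'$ in place of $\nu$. The $L_j$ are independent given $Q$.

To remove the conditioning, draw many independent values of $Q$, fix them, and concatenate independent vectors with the corresponding conditional laws. By the law of large numbers, the values can be chosen so that the finitely many normalized entropies and powers are arbitrarily close to their averages. Subtract the means, and append a vanishing fraction of zero coordinates to meet the power constraints. Letting $\nu'\uparrow\nu$ along a diagonal sequence proves saturation and (3).

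For a single pair, (3) says that $\limsup I(L;L+N(t))/n\le C(p/x)$. Saturation says that $I(L;L+N(x))/n\to C(p/x)$. Monotonicity in the noise variance gives (4). ∎

## Appendix C: Proof of Theorem 4

**Achievability.** If $\gamma_1>1$, dominance gives $x=\sigma_2^2$ in (5), so $(U_1,R_2^0)\in\mathcal C_{\rm NE}$ and $U_1>R_1^0$. The same holds with the users exchanged. By convexity, only the fourth point of part 2 remains to be constructed.

Let $q_i=\gamma_i-1\in(0,P_i)$ and $x_i=\sigma_i^2+q_i$. Set $X_i=L_i+N(q_i)$, where $L_i$ comes from Lemma 3 with the pair $(P_i-q_i,x_i)$. Use $t=q_2+1/a$ for $L_2$ and $t=q_1+1/b$ for $L_1$. Repeating blocks independently gives the two inputs a common length.

Since $1+q_1+aq_2=ax_2$,

$$Y_1=L_1+\sqrt a\,\big(L_2+N(x_2)\big).$$

The second term is saturated, and its nominal power is $a(P_2+\sigma_2^2)=x_1$. By substitution, $Y_1$ is saturated, and so is $Y_2$ by symmetry. From (4),

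$$\frac{h(W_1)-h(Z_1)}n\to C(aq_2)+C\Big(\frac{P_2-q_2}{x_2}\Big)=R_2^0+e_1 .$$

Hence $R_1=U_1-e_1$, and likewise $R_2=U_2-e_2$.

**Preliminaries for the converses.** Let $\mathbf R\in\mathcal C_{\rm NE}$, and take a sequence as in Theorem 1. Both $\tau_i$ are finite by Proposition 1. The vectors $Y_i+N(\tau_i)$ and $W_i+N(\tau_i)$ are saturated, so substitution shows that

$$X_i+N(\sigma_i^2+\tau_i)\ \text{ is saturated}. \tag{9}$$

Multiplying by the cross gains yields

$$\tau_1\le(\gamma_1-1+a\tau_2)^+,\qquad \tau_2\le(\gamma_2-1+b\tau_1)^+ . \tag{10}$$

Let $J(s)=I(X_2;\sqrt sX_2+N(1))/n$. This function is nondecreasing and concave in $s$ [17]. Saturation of $Y_1$ and data processing give

$$J(a)\to C(P_1+aP_2)-R_1,\qquad R_2\le\liminf J(1). \tag{11}$$

**Converse for part 1.** If $\tau_2>0$, then (10) gives
$$\tau_2\le\gamma_2-1+b(\gamma_1-1)+ab\tau_2\le ab\tau_2,$$
which is impossible since $ab<1$. Hence $\tau_2=0$ and $R_2=R_2^0$. By (9), $J(1/\sigma_2^2)\to R_2^0$. As $a>1/\sigma_2^2$, (11) gives $R_1\le U_1$.

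**Converse for part 3.** It suffices to find $s_0<a$ such that

$$\liminf J(s_0)\ge R_2^0. \tag{12}$$

Indeed, (11) then gives $R_1\le U_1$. If equality holds, both $J(s_0)$ and $J(a)$ tend to $R_2^0$. Concavity and monotonicity give $\limsup J(1)\le R_2^0$, so $R_2=R_2^0$. When the same holds for the other user, the points $(U_1,R_2^0)$ and $(R_1^0,U_2)$ verify the definition of regularity.

We prove (12) under each alternative in (6). Write $X,W,Y,\sigma^2$ for $X_2,W_2,Y_2,\sigma_2^2$. Saturation of $Y$ means

$$h(Y)/n-\tfrac12\log(2\pi e\sigma^2)\to R_2^0. \tag{13}$$

*First alternative.* Take $s_0=4/\sigma^2<a$. Let $X'$ be an independent copy of $X$, and put $\phi(x)=E\exp(-\|x-X'\|^2/2\sigma^2)$. The density $f$ of $X+N(\sigma^2)$ satisfies

$$-\log f(x+w)=\frac n2\log(2\pi\sigma^2)+\frac{\|w\|^2}{2\sigma^2}-\log E\exp\Big(-\frac{\|x-X'\|^2}{2\sigma^2}-\frac{\langle w,x-X'\rangle}{\sigma^2}\Big).$$

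The last logarithm is convex in $w$, and $W$ has mean zero and is independent of $X$. Therefore

$$h(Y)\le-E\log f(X+W)\le\tfrac n2\log(2\pi e\sigma^2)-E\log\phi(X). \tag{14}$$

We now use the Bhattacharyya bound on mutual information [18], whose short proof we include. Let $S=X+N(\sigma^2/4)$ have conditional density $p(s|x)$ and marginal density $p(s)$. Put $g(s)=E\sqrt{p(s|X')}$. Then $\int\sqrt{p(s|x)}\,g(s)\,ds=\phi(x)$, so both

$$\frac{g(S)}{\sqrt{p(S|X)}\,\phi(X)}\qquad\text{and}\qquad\frac{p(S)}{\sqrt{p(S|X)}\,g(S)}$$

have mean one. Their logarithms thus have nonpositive means. Adding the two gives $nJ(s_0)=I(X;S)\ge-E\log\phi(X)$. With (13) and (14), this proves (12).

*Second alternative.* By (10) and (6),
$$\tau_2\le\frac{\gamma_2-1+b(\gamma_1-1)}{1-ab}<\sigma^2(\gamma_1-1).$$
Choose $\tau$ with $\tau_2<\tau<\sigma^2(\gamma_1-1)$. Put $\lambda=\sigma^2/(\sigma^2+\tau)$ and $s_0=1/(\lambda\sigma^2)$, so that $s_0<a$.

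In the spirit of the correlated genies of [7], let $N'=N(\tau)$ and $S=X+\lambda(W+N')$. The noise $\lambda(W+N')$ is saturated with nominal power $\lambda\sigma^2$. By substitution,

$$J(s_0)=h(S)/n-\tfrac12\log(2\pi e\lambda\sigma^2)+o(1).$$

The difference $Y-S=(1-\lambda)W-\lambda N'$ has nominal power $\lambda\tau$. Hence

$$h(Y)-h(S)=h(Y|S)-h(S|Y)\le h(Y-S)-h(\lambda N')\le\tfrac n2\log(1/\lambda).$$

Combining the last two displays with (13) proves (12). ∎
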